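# How Little Regularization Does Stagewise Lookahead Need? A Sharp Threshold under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The stagewise locally-regularized lookahead algorithm (SLRLA) of Zhou et al. [1] adds a quadratic regularizer of strength $\beta$ at every stage. For a $\sigma$-weakly convex objective satisfying the $\mu$-Polyak-Łojasiewicz (PŁ) condition, its convergence guarantee allows arbitrarily long stages and assumes $\sigma\le\beta\le\mu/6$. We determine how far $\beta$ can be lowered in such a guarantee. The threshold is

$$\beta^*=\sqrt{\sigma(\sigma+\mu)}\,\exp\Big(-\sqrt{\mu/\sigma}\,\arctan\sqrt{\mu/\sigma}\Big),$$

which is exponentially smaller than $\sigma$ for mildly nonconvex objectives. For $\beta>\beta^*$, with bounded stochastic gradients and short inner loops, SLRLA retains its $O(1/\epsilon)$ complexity, although its subproblems may be nonconvex. For $0<\beta<\beta^*$, a planar example built from two logarithmic spirals keeps its error above a constant for any prescribed number of sufficiently long stages. If each stage returns a random iterate instead of the average, the threshold is exactly $\beta^*/2$. That variant also converges at $\beta=0$, so a small regularizer can destroy convergence.

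## 1 Introduction

We consider the finite-sum problem

$$\min_{\theta\in\mathbb R^d}F(\theta)\triangleq\frac1n\sum\nolimits_{i=1}^n\ell_i(\theta).\tag{1}$$

Stagewise methods replace (1) by a sequence of regularized problems

$$\Phi_\theta(v)\triangleq F(v)+\frac\beta2\|v-\theta\|^2,\tag{2}$$

where the anchor $\theta$ is the output of the preceding stage. SLRLA [1] runs lookahead [2] on (2) and takes the average of the iterates as its next anchor.

Suppose that $F$ is $\mu$-PŁ and has curvature at least $-\sigma$. Theorem 6(1) of [1] gives SLRLA the stochastic gradient complexity $O(G^2/(\mu\alpha\epsilon))$ when $\sigma\le\beta\le\mu/6$. Here $G$ bounds the gradients and $\alpha$ is the outer learning rate. The theorem bounds the stage lengths only from below, so it remains valid however long a subproblem is trained.

The proof uses $\beta\ge\sigma$ to make (2) convex. For smaller $\beta$, a subproblem can have several local minima, and their average can be a poor point. We ask how much regularization the guarantee really needs.

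**Our Contributions.** Firstly, we prove a sharp inequality for the regularized objective, valid for all $\mu,\sigma>0$ and in every dimension. If $\beta>\beta^*/2$, every stationary point of (2) reduces the optimality gap of the anchor by a fixed factor. If $\beta>\beta^*$, so does every convex combination of stationary points. One explicit planar construction shows that neither constant can be lowered.

Secondly, we prove that SLRLA with short inner loops has complexity $O(G^2/(\mu\alpha\epsilon))$ for every $\beta>\beta^*$. The hidden constant depends only on $\sigma/\mu$ and $\beta/\mu$. At $\beta=\mu/6$, this raises the admissible negative curvature from $\mu/6$ to about $0.42\mu$.

Finally, we prove a matching lower bound for the stochastic algorithm: when $0<\beta<\beta^*$, no convergence guarantee holds uniformly over long stages. For the variant that returns a random iterate, both results hold with $\beta^*/2$ in place of $\beta^*$.

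## 2 Related Work

**Stagewise and Proximal Methods.** The closest results are Theorem 6(1) of [1] and the analysis of stagewise regularized SGD by Yuan et al. [3]. For weakly convex objectives, these works choose the regularizer large enough to convexify the subproblem. So do Davis and Grimmer [4], Chen et al. [5], and Liao et al. [6], who prove linear convergence of the proximal point method under PŁ-type conditions.

Attouch et al. [7] allow nonconvex subproblems but require each step to decrease the objective sufficiently. An average of stochastic iterates need not do so. We are not aware of an earlier sharp threshold below $\beta=\sigma$. Li and Lei [8] refine the analysis of lookahead for convex losses.

**Geometry and Long-Run Behavior.** Relations between PŁ and other growth conditions are studied in [6, 9, 10, 11]. They concern $F$ itself, whereas we need to locate all stationary points of (2).

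We use three known techniques: the length bound for steepest descent paths under PŁ [9], the Moreau envelope potential of Davis and Drusvyatskiy [12], and Breiman's occupation measure argument [13]. It is also known that state-dependent noise can make SGD favor non-global minima [14]. Our lower bound uses this effect to reach the minima that we construct.

## 3 Notations and Preliminaries

**Problem Class.** We study the optimization error on a fixed dataset.

**Assumption 1.** *Each $\ell_i$ has an $L$-Lipschitz gradient. The function $F$ attains its minimum, normalized to be $0$. For some $\mu,\sigma>0$, it is $\mu$-PŁ and $\sigma$-weakly convex:*

$$\|\nabla F\|^2\ge2\mu F,\qquad F+\tfrac\sigma2\|\cdot\|^2\ \text{ is convex}.$$

**Assumption 2.** *$\|\nabla\ell_i\|\le G$ at every point that the algorithm can visit.*

Weak convexity is the Hessian bound $\nabla^2F\succeq-\sigma I$ of [1], required almost everywhere. We localize the gradient bound because a globally Lipschitz PŁ function is constant.

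**The Algorithm.** Fix $\alpha\in(0,1]$. Stage $q$ starts from the slow weight $x_0=\theta_{q-1}$ and has $T_q$ rounds. Round $t$ sets $v_0=x_{t-1}$ and computes

$$v_{\tau+1}=v_\tau-\eta_q\big(\nabla\ell_i(v_\tau)+\beta(v_\tau-\theta_{q-1})\big)\quad(0\le\tau<k_q),\qquad x_t=(1-\alpha)x_{t-1}+\alpha v_{k_q}.$$

Each step draws a fresh uniform index $i$. The stage queries gradients at $k_qT_q$ fast weights, and we consider two ways to form $\theta_q$ from them:

- the *averaged output* is their mean, as in [1];
- the *sampled output* is one of them, chosen uniformly.

After $Q$ stages the optimization error is $\varepsilon_{\rm opt}=\mathbb E F(\theta_Q)$.

**The Threshold.** With $\nu=\sqrt{\mu/\sigma}$, define

$$\beta^*=\beta^*(\mu,\sigma)\triangleq\sigma\min_{0\le\phi<\pi/2}\frac{e^{-\nu\phi}}{\cos\phi}=\sqrt{\sigma(\sigma+\mu)}\;e^{-\nu\arctan\nu}.\tag{3}$$

The minimum is attained at $\tan\phi=\nu$. The threshold is continuous, increasing in $\sigma$, and strictly below $\sigma$. Its two asymptotic forms are

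$$\beta^*\sim e\sqrt{\sigma\mu}\;e^{-\frac\pi2\sqrt{\mu/\sigma}}\quad(\sigma/\mu\to0),\qquad\beta^*=\sigma-\frac\mu2+O\Big(\frac{\mu^2}\sigma\Big)\quad(\sigma/\mu\to\infty).$$

| $\sigma/\mu$ | $1/100$ | $1/6$ | $0.42$ | $1$ | $10$ |
|---|---|---|---|---|---|
| $\beta^*/\mu$ (rounded) | $4.1\times10^{-8}$ | $0.0243$ | $0.166$ | $0.645$ | $9.52$ |

## 4 Analysis of the Locally-Regularized Objective

### 4.1 Results above the Threshold

Our main inequality says that a point which improves little on the anchor cannot be nearly stationary, unless it is close to the anchor.

**Theorem 1.** *Suppose that Assumption 1 holds, $\beta>0$ and $s\in[0,\sigma]$. If $F(\theta)\le F(v)+\frac s2\|v-\theta\|^2$, then*

$$\|\nabla\Phi_\theta(v)\|\ge\sqrt{\frac\sigma{\sigma+\mu}}\,\Big(\beta-\frac{\sigma+s}{2\sigma}\beta^*\Big)\|v-\theta\|.$$

The proof, in Appendix B.1, follows the secant slope of $F+\frac\sigma2\|\cdot-v\|^2$ as seen from $v$. Convexity lets us move toward $v$ without raising this slope. The PŁ condition lets us lower it, but may force us to turn around $v$. A turn through an angle $\phi$ reduces the slope by at least the factor $e^{-\nu\phi}$. If $v$ is stationary, the slope at that angle is at least $\beta\|\theta-v\|\cos\phi$. Comparing the two bounds gives (3).

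**Corollary 1.** *Suppose that Assumption 1 holds, $s\in[0,\sigma]$ and $\beta>\frac{\sigma+s}{2\sigma}\beta^*$. There are $\lambda\in(0,1)$ and $c_0,C>0$, depending only on $\sigma/\mu$, $s/\mu$ and $\beta/\mu$, such that for all $v,\theta$,*

$$F(v)+\Big(\frac s2+c_0\mu\Big)\|v-\theta\|^2\le\lambda F(\theta)+\frac C\mu\|\nabla\Phi_\theta(v)\|^2.$$

Appendix B.2 gives the proof. With $s=0$, every stationary point satisfies $F(v)\le\lambda F(\theta)$ once $\beta>\beta^*/2$. With $s=\sigma$ the left side is convex in $v$. Hence the same bound holds on the convex hull of the stationary points once $\beta>\beta^*$.

### 4.2 Results below the Threshold

**Theorem 2.** *Let $\mu,\sigma>0$ and $0<b<\beta^*$. There are a $\mu$-PŁ, $\sigma$-weakly convex function $F:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and minimum $0$, and a point $w\ne0$, such that*

$$F(0)>0,\qquad F(w)=F(-w)>0,\qquad\nabla F(\pm w)=\mp bw.$$

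*Near each of $\pm w$, the function $F$ is a strongly convex quadratic.*

The construction is in Appendix B.3. It shows that both thresholds are sharp.

- If $\beta<\beta^*$, take $b=\beta$. Then $w$ and $-w$ are strict local minima of $\Phi_0$, and their average is the non-optimal anchor $0$.
- If $\beta<\beta^*/2$, take $b=2\beta$. Then $w$ is a strict local minimum of $\Phi_{-w}$, and $-w$ is one of $\Phi_w$. Exact local minimization can therefore cycle.

In the second case $\Phi_{-w}(w)>\Phi_{-w}(-w)$, so the regularized objective is not PŁ with any constant. Section 5 of [1] motivates the regularizer by an increase in the PŁ constant. This motivation can fail for every $\sigma>0$ when $\beta$ is small.

## 5 Stagewise Locally-Regularized Lookahead

### 5.1 Results on Convergence

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and that either*

*(1) the output is averaged and $\beta>\beta^*$; or*

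*(2) the output is sampled, and $\beta>\beta^*/2$ or $\beta=0$.*

*There are $\gamma\in(0,1)$ and $C>0$, depending only on $\sigma/\mu$ and $\beta/\mu$, such that every schedule with*

$$\eta_q\le\frac{\gamma^q}{\mu+\beta},\qquad\mu\eta_qk_q^2\le1,\qquad\mu\alpha\eta_qk_qT_q\ge C\tag{4}$$

*satisfies $\varepsilon_{\rm opt}\le C\gamma^QG^2/\mu$. With the largest allowed $\eta_q$ and the smallest allowed $T_q$, error $\epsilon$ is reached using $O(G^2/(\mu\alpha\epsilon))$ stochastic gradients.*

The proof is in Appendix C.1. As in [1], the bound does not involve $L$, and the stages may be arbitrarily long. The middle condition in (4) is what we mean by short inner loops. A fixed $k$ satisfies it once the learning rate is small.

### 5.2 Results on Non-Convergence

**Theorem 4.** *Fix $\mu,\sigma,\beta>0$. In each part below, the objective $F$ on $\mathbb R^2$, the starting point and the constants $L,G,c>0$ depend only on $\mu,\sigma,\beta$. The parameters $\alpha\in(0,1]$ and $k\ge1$ are arbitrary.*

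*(1) Let $\beta<\beta^*/2$. There is a problem with $n=5$, satisfying Assumptions 1 and 2, with the following property. For any learning rates $\eta_q\le c/k$, all sufficiently large $T_q$, and either output rule,*

$$\Pr\big[F(\theta_q)\ge c\ \text{ for all }q\big]\ge1/2.$$

*(2) Let $\beta<\beta^*$. There is an objective $F$ with the following property. For every $\eta\le c/k$, every $Q$ and every sufficiently large $T$, it has a decomposition (1) satisfying Assumptions 1 and 2 on which SLRLA, with averaged output and parameters $(\eta,k,T)$ in each stage, has $\varepsilon_{\rm opt}\ge c$.*

The proof is in Appendix C.2. The learning rates can be as small, and the stages as long, as one wishes. Thus no choice of constants in (4) extends Theorem 3 to a positive $\beta$ below its thresholds.

Together, the two theorems show that averaging exactly doubles the required regularization. For the sampled output, the dependence on $\beta$ is not monotone: the guarantee holds at $0$, fails on $(0,\beta^*/2)$, and holds again above $\beta^*/2$.

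**Limitation Discussion.** The thresholds concern guarantees that, like the one in [1], allow arbitrarily long stages. Theorem 4 relies on rare sequences of samples and therefore on very long stages. It does not exclude a smaller $\beta$ when stage lengths are capped. In the examples, only $F$ is $\sigma$-weakly convex, not each $\ell_i$, and $F$ is not twice differentiable everywhere. The constants in Theorem 3 deteriorate near the thresholds, and we do not settle the two boundary values. We make no claim about generalization error.

## 6 Conclusion

Under the PŁ condition, SLRLA does not need convex subproblems. With bounded gradients, short inner loops and arbitrarily long stages, the required regularization is $\beta^*$ for the averaged output and $\beta^*/2$ for the sampled output with a positive regularizer. Both values come from one geometric inequality whose extremal example is a logarithmic spiral.

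## A Auxiliary Lemmas

**Lemma 1** [15]. *Let $E$ be proper, lower semicontinuous and convex, and let $\Lambda>0$. Then $z\mapsto\min_u\{E(u)+\frac\Lambda2\|u-z\|^2\}$ is convex. Its gradient is $\Lambda$-Lipschitz and equals $\Lambda(z-\hat z)$, where $\hat z$ is the unique minimizer.*

**Lemma 2** [16]. *A Markov kernel on a compact metric space that maps continuous functions to continuous functions has an invariant probability measure. This measure is unique if, for some nonzero measure $m$, every set of positive $m$-measure is reached with positive probability from every starting point.*

## B Proofs of the Results in Sec. 4

### B.1 Proof of Theorem 1

We may assume $\theta\ne v$ and translate so that $v=0$. Write $g=\nabla\Phi_\theta(0)$, so that $\nabla F(0)=\beta\theta+g$. Fix $\kappa\in(0,\nu)$ and put $\phi_0=\arctan\kappa$. Since $e^{\kappa t}\cos t$ increases on $[0,\phi_0]$,

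$$e^{-\kappa t}\le\cos t\quad\text{and, by integration,}\quad\frac{1-e^{-\kappa t}}\kappa\le\sin t\qquad(0\le t\le\phi_0).\tag{5}$$

**Step 1. The secant slope.** For $x\ne0$, let $\phi(x)$ be the angle between $x$ and $\theta$, and define

$$h(x)=\sqrt{\tfrac2\sigma\big(F(x)-F(0)\big)_+},\qquad S(x)=\frac{h(x)^2+\|x\|^2}{2\|x\|}.$$

The PŁ condition gives $\|\nabla h\|\ge\nu$ wherever $h>0$. The numerator of $S$ is a maximum of two convex functions and vanishes at $0$. Hence $S$ is nondecreasing along rays. Weak convexity also gives

$$\sigma S(x)\ge\langle\nabla F(0),x/\|x\|\rangle\ge\beta\|\theta\|\cos\phi(x)-\|g\|.$$

Put $R=(\beta\|\theta\|\cos\phi_0-\|g\|)/\sigma$. We will prove

$$Re^{\kappa\phi_0}\le S(\theta).\tag{6}$$

This is clear if $R\le0$, so assume $R>0$. The preceding bound implies

$$S(x)\ge R\,\frac{\cos\phi(x)}{\cos\phi_0}\qquad\text{whenever }\phi(x)\le\phi_0.\tag{7}$$

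**Step 2. An extremal point.** Let

$$\Omega=\{x\ne0:\ \phi(x)\le\phi_0,\ h(x)\le\|x\|\},\qquad W(x)=\|x\|e^{\kappa\phi(x)}.$$

The condition $h(x)\le\|x\|$ is equivalent to $S(x)\le\|x\|$. The set $\Omega$ contains $\theta$ because $s\le\sigma$. By (7) its points have norm at least $R$, so it is closed. Monotonicity of $S$ along rays shows that

$$y\in\Omega\quad\Longrightarrow\quad y'\triangleq S(y)\,y/\|y\|\in\Omega.\tag{8}$$

Let $x$ minimize $W$ over $\Omega$, and put $r=\|x\|$. By (8), $S(x)=h(x)=r$. Also $W(x)\le W(\theta')=S(\theta)$.

Suppose that (6) fails. Then $W(x)<Re^{\kappa\phi_0}$, so $\phi(x)<\phi_0$, and (7) gives $r>R$. The number $\Delta=\kappa^{-1}\log(r/R)$ is therefore positive and satisfies $\phi(x)+\Delta<\phi_0$.

**Step 3. Descending from the extremal point.** Follow the unit-speed steepest descent path $y(t)$ of $h$ from $x$ until $h=R$. Along it, $h(y(t))\le r-\nu t$. For $t>0$, write $y=y(t)$ and $\delta=\kappa^{-1}\log(r/h(y))\in(0,\Delta]$. By (5),

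$$\|y-x\|\le t<\frac{r-h(y)}\kappa=r\,\frac{1-e^{-\kappa\delta}}\kappa\le r\sin\delta.\tag{9}$$

Thus $y\ne0$, and the angle between $x$ and $y$ is less than $\delta$. It follows that $\phi(y)<\phi_0$ and $h(y)e^{\kappa\phi(y)}<W(x)$. Minimality of $x$ now excludes $h(y)=\|y\|$. By continuity, one of two cases holds for all $t>0$.

*Case 1: $h(y)<\|y\|$.* Then $y\in\Omega$. As $t\downarrow0$,

$$S(y)=h(y)+\frac{(h(y)-\|y\|)^2}{2\|y\|}\le r-\nu t+O(t^2),\qquad\phi(y)\le\phi(x)+\frac tr+O(t^2).$$

Therefore $W(y')\le W(x)\big(1-(\nu-\kappa)t/r+O(t^2)\big)$. For small $t$, this and (8) contradict minimality.

*Case 2: $h(y)>\|y\|$.* Let $y$ be the endpoint, so that $\|y\|<h(y)=R$. Let $\psi<\Delta$ be its angle with $x$. Put $R'=r\cos\Delta$, which is at least $R$ by (5). Squaring (9) gives $\|y\|^2+R'^2<2r\|y\|\cos\psi$. Hence

$$\frac{2S(y)}R=\frac{\|y\|}R+\frac R{\|y\|}\le\frac{\|y\|}{R'}+\frac{R'}{\|y\|}<\frac{2\cos\psi}{\cos\Delta}.$$

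Since $\Delta<\phi_0$ and $\phi(y)\le\phi(x)+\psi<\phi_0-\Delta+\psi$,

$$\frac{\cos\psi}{\cos\Delta}=\cos(\Delta-\psi)+\tan\Delta\,\sin(\Delta-\psi)\le\frac{\cos(\phi_0-\Delta+\psi)}{\cos\phi_0}\le\frac{\cos\phi(y)}{\cos\phi_0}.$$

The last two displays contradict (7). This proves (6).

**Step 4. Conclusion.** The hypothesis gives $S(\theta)\le\frac{\sigma+s}{2\sigma}\|\theta\|$. So (6) yields

$$\|g\|\ge\cos\phi_0\Big(\beta-\frac{\sigma+s}2\cdot\frac{e^{-\kappa\phi_0}}{\cos\phi_0}\Big)\|\theta\|.$$

Let $\kappa\uparrow\nu$ and use (3). ∎

### B.2 Proof of Corollary 1

Rescale so that $\mu=1$. By continuity of (3), there is $c_0>0$ such that the strict inequality on $\beta$ still holds with $(\sigma,s)$ replaced by $(\sigma+4c_0,s+4c_0)$. Write

$$r=\|v-\theta\|,\qquad g=\nabla\Phi_\theta(v),\qquad J=F(v)+(\tfrac s2+c_0)r^2.$$

The PŁ condition gives $F(v)\le\|g\|^2+\beta^2r^2$, so $J\le C_1(r^2+\|g\|^2)$ for a constant $C_1$.

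If $F(\theta)\le J+c_0r^2$, then Theorem 1 with the enlarged parameters gives $r\le C_2\|g\|$. Hence $J\le C\|g\|^2$. Otherwise,

$$F(\theta)>J+c_0r^2\ge(1+c_0/C_1)J-c_0\|g\|^2.$$

Both cases give the claim with $\lambda=(1+c_0/C_1)^{-1}$. ∎

### B.3 Proof of Theorem 2

Choose $\mu'>\mu$ and $0<\sigma'<\sigma$ with $b<\beta^*(\mu',\sigma')$. In this proof $\nu=\sqrt{\mu'/\sigma'}$, and $e_1,e_2$ are the coordinate vectors.

**Step 1. A nonsmooth function.** Define

$$\omega(\phi)=\begin{cases}e^{-\nu\phi},&0\le\phi\le\pi/2,\\ e^{-\nu\pi/2}(\sin\phi+\nu\cos\phi),&\pi/2\le\phi\le\pi.\end{cases}$$

This function is $C^1$ and satisfies $\omega\le1$, $\omega'\le-\nu\omega$ and $\omega(\pi)<0$. On each piece, $\omega+\omega''\ge0$.

On the closed upper half-plane $H$, let $N=r\omega(\phi)$ in polar coordinates. Its Hessian has eigenvalues $0$ and $(\omega+\omega'')/r$, so $N$ is convex. For $\phi\le\pi/2$,

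$$\partial_1N=e^{-\nu\phi}(\cos\phi+\nu\sin\phi)\le1,$$

and $\partial_1N$ is constant for larger $\phi$. Set

$$P(x,y)=N(1-x,y)-\tfrac12\big((1-x)^2+y^2\big),\qquad E(x,y)=\begin{cases}\sigma'\max\{0,P(|x|,y)\},&y\ge0,\\+\infty,&y<0.\end{cases}$$

The function $P(x,y)+\frac12(x^2+y^2)=N(1-x,y)+x-\frac12$ is convex and nondecreasing in $x$. It therefore remains convex when $x$ is replaced by $|x|$. Hence $E$ is $\sigma'$-weakly convex and lower semicontinuous. Moreover, $E(\pm e_1)=0$ and $E(0)=\sigma'/2$.

**Step 2. Descent directions.** We claim that wherever $0<E<\infty$, some unit direction has one-sided derivative at most $-\sqrt{2\mu'E}$.

By symmetry take $x\ge0$. Let $(r,\phi)$ be the polar coordinates of $(1-x,y)$. Then $0<2P=2r\omega-r^2\le\omega^2$, so $\omega>0$ and $\phi<\pi$. Since $\sqrt{2\mu'E}=\sigma'\nu\sqrt{2P}$, it suffices to make $P$ decrease at rate $\nu\omega$.

If $x>0$, move in the direction of increasing $\phi$. This stays in $H$, and the derivative of $P$ is $\omega'\le-\nu\omega$.

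If $x=0$, move upward. Here $\phi<\pi/2$ and $r\ge1$, so $r/\omega\ge1+\nu\phi\ge1+\nu\tan(\phi/2)$. Therefore

$$-\partial_yP=(r-\omega)\sin\phi+\nu\omega\cos\phi\ge\nu\omega(1-\cos\phi)+\nu\omega\cos\phi=\nu\omega.$$

This proves the claim.

**Step 3. Smoothing.** For $\Lambda>\max\{\sigma',b\}$, let

$$F(z)=\min_u\Big\{E(u)+\frac\Lambda2\|u-z\|^2\Big\},$$

with minimizer $\hat z$. Put $\bar\sigma=\sigma'\Lambda/(\Lambda-\sigma')$. Completing the square gives

$$F(z)+\frac{\bar\sigma}2\|z\|^2=\min_u\Big\{E(u)+\frac{\sigma'}2\|u\|^2+\frac{\Lambda-\sigma'}2\Big\|u-\frac{\Lambda z}{\Lambda-\sigma'}\Big\|^2\Big\}.$$

By Lemma 1, $F$ is $\bar\sigma$-weakly convex and has the Lipschitz gradient $\nabla F(z)=\Lambda(z-\hat z)$. Optimality of $\hat z$ and Step 2 give $2\mu'E(\hat z)\le\|\nabla F(z)\|^2$. Thus

$$F(z)\le\frac12\Big(\frac1{\mu'}+\frac1\Lambda\Big)\|\nabla F(z)\|^2.$$

For large $\Lambda$, the function $F$ is therefore $\mu$-PŁ and $\sigma$-weakly convex. It is even in the first coordinate and has the same zeros as $E$. In particular, $F(0)>0$.

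**Step 4. The two quadratic regions.** Put $w=\frac\Lambda{\Lambda+b}e_1$ and $b'=\frac{b\Lambda}{\Lambda+b}$. There is $c_1>0$ with

$$\sigma'\max\{\omega(\phi),0\}-b'\cos\phi\ge c_1\qquad(0\le\phi\le\pi).$$

Indeed, the left side is continuous. It is positive for $\phi<\pi/2$ by (3) and $b'<\beta^*(\mu',\sigma')$, and it is plainly positive for $\phi\ge\pi/2$.

Let $\|z-w\|\le c_1/\Lambda$, and let $u=e_1+r(-\cos\phi,\sin\phi)\in H$ with $r<1$. Then

$$E(u)+\frac\Lambda2\|u-z\|^2-\frac\Lambda2\|e_1-z\|^2\ge r\big(c_1-\Lambda\|z-w\|\big)+\frac{\Lambda-\sigma'}2r^2\ge0.$$

The minimization defining $F(z)$ is strongly convex, so $\hat z=e_1$. By symmetry,

$$F(z)=\frac\Lambda2\|z\mp e_1\|^2\qquad\text{near }\pm w.\tag{10}$$

This gives $F(\pm w)>0$ and $\nabla F(\pm w)=\mp bw$. ∎

We record one more property for later use:

$$\|\hat z\|\le\max\{\|z\|,4\}.\tag{11}$$

Let $z^+$ be the projection of $z$ onto $H$. If $E(z^+)=0$, then $\hat z=z^+$. Otherwise $r<2\omega\le2$ at $z^+$, so $\|z^+\|\le3$. In that case $\frac\Lambda2\|\hat z-z^+\|^2\le E(z^+)\le\sigma'/2$, which gives (11).

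## C Proofs of the Results in Sec. 5

### C.1 Proof of Theorem 3

Rescale so that $\mu=1$. Set $s=\sigma$ for the averaged output and $s=0$ for the sampled output. Condition on the anchor $\theta$ of one stage, drop the index $q$, and write $\Phi=\Phi_\theta$.

For $\beta>0$, the inequality $\|v_{\tau+1}-\theta\|\le(1-\eta\beta)\|v_\tau-\theta\|+\eta G$ keeps all iterates within $G/\beta$ of $\theta$. So the stochastic gradients of $\Phi$ have norm at most $2G$. This bound also holds for $\beta=0$.

**Step 1. Approximate stationarity.** Following [12], let

$$M(x)=\min_u\Big\{\Phi(u)+\frac{3\sigma}2\|u-x\|^2\Big\}.$$

In round $t$, let $u$ be the minimizer at $x_{t-1}$. The minimized function is $2\sigma$-strongly convex, so each fast weight $v$ of the round satisfies

$$D(v)\triangleq\Phi(v)-\Phi(u)+\frac{3\sigma}2\|v-x_{t-1}\|^2\ge\frac{3\sigma}2\|u-x_{t-1}\|^2+\sigma\|v-u\|^2.\tag{12}$$

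Weak convexity and $\|v-x_{t-1}\|\le2\eta kG$ give

$$\langle\nabla\Phi(v),v-u\rangle\ge\Phi(v)-\Phi(u)-\frac\sigma2\|v-u\|^2\ge\frac{D(v)}2-6\sigma\eta^2k^2G^2.$$

Expand $\|v_{\tau+1}-u\|^2$, sum over $\tau$, and apply convexity of the squared norm to the slow update. Using $\eta k^2\le1$, we obtain

$$\mathbb E\|x_t-u\|^2\le\mathbb E\|x_{t-1}-u\|^2-\alpha\eta\sum_{\tau<k}\mathbb ED(v_\tau)+4(1+3\sigma)\alpha k\eta^2G^2.$$

Now $M(x_t)-M(x_{t-1})\le\frac{3\sigma}2\big(\|x_t-u\|^2-\|x_{t-1}-u\|^2\big)$. Also $M\ge0$ and $M(x_0)\le F(\theta)$. Summing over the rounds gives

$$\frac1{kT}\sum_{t,\tau}\mathbb ED(v_\tau^{(t)})\le\frac{2F(\theta)}{3\sigma\alpha\eta kT}+4(1+3\sigma)\eta G^2.\tag{13}$$

**Step 2. Progress in one stage.** By (12), $\|\nabla\Phi(u)\|^2=9\sigma^2\|u-x_{t-1}\|^2\le6\sigma D(v)$. For $\beta>0$, we combine $\Phi(v)\le\Phi(u)+D(v)$, Young's inequality, and Corollary 1 at $u$:

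$$\begin{aligned}F(v)+\frac s2\|v-\theta\|^2&=\Phi(v)+\frac{s-\beta}2\|v-\theta\|^2\\&\le F(u)+\Big(\frac s2+c_0\Big)\|u-\theta\|^2+D(v)+C'\|v-u\|^2\\&\le\lambda F(\theta)+C''D(v).\end{aligned}$$

For $\beta=s=0$, the PŁ condition gives $F(v)\le F(u)+D(v)\le(3\sigma+1)D(v)$, which has the same form.

Average this inequality over the fast weights. For the averaged output, apply Jensen's inequality to the convex function $F+\frac\sigma2\|\cdot-\theta\|^2$. If the constant in (4) is large enough, (13) gives, for either output rule,

$$\mathbb EF(\theta_q)\le\frac{1+\lambda}2\,\mathbb EF(\theta_{q-1})+C'''\eta_qG^2.$$

**Step 3. Combining the stages.** Take $\gamma=(3+\lambda)/4$. The PŁ condition gives $F(\theta_0)\le G^2/2$, so the recursion yields $\varepsilon_{\rm opt}\le C\gamma^QG^2$. With the largest $\eta_q$ and the smallest $T_q$, stage $q$ uses $O(\gamma^{-q}/\alpha)$ gradients. Summing this geometric series gives the complexity bound. ∎

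### C.2 Proof of Theorem 4

Use the function of Appendix B.3, with $b=2\beta$ for part (1) and $b=\beta$ for part (2). Let $B(r)$ and $B_\pm(r)$ be the closed discs of radius $r$ about $0$ and $\pm w$. Choose a small $\rho\in(0,1/10)$ such that:

- the discs $B_\pm(4\rho)$ are disjoint and (10) holds on them;
- $F\ge c_2>0$ on these discs and on $B(2\rho)$.

**Step 1. The samples.** Take smooth functions $\chi_0,\chi:\mathbb R^2\to[0,1]$, even in the first coordinate and vanishing outside $B(7)$. Let $\chi_0=1$ on $B(6)$. Let $\chi=0$ on $B_\pm(\rho)$, and $\chi=1$ on the part of $B(6)$ outside $B_\pm(2\rho)$. Put

$$K=B(8),\qquad A=10\sup_{z,\theta\in K}\|\nabla\Phi_\theta(z)\|.$$

Consider the losses

$$\ell(z;\xi,\zeta)=F(z)+\chi(z)\langle\xi,z\rangle+\chi_0(z)\langle\zeta,z\rangle.$$

Here $\xi$ is uniform on $\{0,\pm Ae_1,\pm Ae_2\}$. Independently, $\zeta$ is uniform on $B(A)$ with probability $p<1$ and is zero otherwise. The mean loss is $F$. For $p=0$ this is a finite sum with $n=5$.

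All these losses share a smoothness constant $L$ and a gradient bound $G$ on $K$. From now on $\eta k\le c$, where $c$ is small in terms of the constants chosen so far.

The iterates never leave $K$. A step from $B(7)$ is too short to do so. Outside $B(7)$, a step from $z$ gives a convex combination of $z$, $\hat z$ and the anchor, and (11) applies. Slow updates and outputs are convex combinations as well. So Assumption 2 holds.

**Step 2. Traps.** By (10), on $B_\pm(4\rho)$ the function $\Phi_\theta$ is an isotropic quadratic with center

$$z_\pm(\theta)=\frac{\pm\Lambda e_1+\beta\theta}{\Lambda+\beta}.$$

Call $B_\pm(\rho)$ a *trap* if $z_\pm(\theta)\in B_\pm(\rho/2)$. When $p=0$, a trap carries no noise. Once a slow weight enters it, all later iterates of the stage stay there and converge geometrically to $z_\pm(\theta)$. We use two kinds of anchors, and recall that $\Lambda>\beta$.

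- In part (1), let $\theta\in B_-(\rho)$. Then $z_+=w+\frac{\beta(\theta+w)}{\Lambda+\beta}$, so $B_+(\rho)$ is a trap. Also $z_-=-w+\frac{\beta(\theta-w)}{\Lambda+\beta}$, which lies outside $B_-(4\rho)$ if $\rho$ was chosen small enough. The case $\theta\in B_+(\rho)$ is symmetric.
- In part (2), let $\theta\in B(\rho)$. Then $z_\pm=\pm w+\frac{\beta\theta}{\Lambda+\beta}$, so both discs are traps.

Let $p=0$. We claim that from every slow weight in $K$, some sequence of samples reaches a trap. Its length is bounded uniformly over the starting point and the above anchors, for fixed $\eta,k,\alpha$. We use one value of $\xi$ throughout each round.

(a) Outside $B(5)$, choose $\xi=0$. By (11) and $\|\theta\|\le2$, each inner step lowers the norm by at least $2\eta\beta$. The slow weight therefore enters $B(5)$.

(b) Inside $B_\pm(3\rho)$, choose $\xi=0$. The slow weight moves geometrically along the segment toward $z_\pm$. It enters $B_\pm(\rho)$ if that disc is a trap, and leaves $B_\pm(3\rho)$ otherwise.

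(c) Any other point of $B(5)$ is joined to a point at distance $5\rho/2$ from the center of a trap by a path in $B(5)$. The path can be chosen of bounded length and at distance at least $5\rho/2$ from both $\pm w$. Place waypoints on it at spacing at most $\rho/10$.

Within $\rho/4$ of the path we have $\chi=1$, so a round moves the slow weight by $-\alpha\eta k(\xi+g)$ with $\|g\|\le A/10$. Choose $-\xi$ within $45^\circ$ of the direction to the next waypoint. While the distance to that waypoint exceeds $\rho/10$, each round reduces it by at least $\alpha\eta kA/2$. After the last waypoint, apply (b).

This proves the claim. It follows that the time to reach a trap has a geometric tail, uniformly over starting points and the above anchors.

**Step 3. Proof of part (1).** Take $p=0$ and $\theta_0=-w$. Suppose that $\theta_{q-1}\in B_\mp(\rho)$. By Step 2, for all sufficiently large $T_q$, the output lies in $B_\pm(\rho)$ with probability at least $1-2^{-q-1}$. This holds for both output rules, because all but a vanishing fraction of the iterates are close to $z_\pm\in B_\pm(\rho/2)$.

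By a union bound, the anchors alternate between the two discs forever with probability at least $1/2$. On this event, $F(\theta_q)\ge c_2$ for all $q$.

**Step 4. Invariant measures for part (2).** Fix $\eta,k,\alpha$, and let $I=\{0\}\times[-\rho,\rho]$. Within a stage, the slow weights form a Markov chain on $K$ with kernel $\Pi_{\theta,p}$. For continuous $\varphi$, the value $\Pi_{\theta,p}\varphi(z)$ is jointly continuous in $(z,\theta,p)$.

Let $\theta\in I$ and $p>0$. By (a), the chain reaches $B(5)$ with positive probability. Inside $B(6)$, the law of each inner step dominates a positive multiple of the uniform law on the disc of radius $\eta A/2$ about the current point. Chaining such steps shows that every subset of $B(5)$ of positive area is reached with positive probability.

Lemma 2 therefore gives a unique invariant measure $\pi_{\theta,p}$. The kernel commutes with reflection of the first coordinate, so $\pi_{\theta,p}$ is symmetric under that reflection.

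If $p_j\to0$ and $\theta_j\to\theta$ in $I$, every weak limit of $\pi_{\theta_j,p_j}$ is invariant for $\Pi_{\theta,0}$. By Step 2 such a limit is supported on $\{z_+(\theta),z_-(\theta)\}$. Both points have second coordinate in $[-\rho/2,\rho/2]$. By compactness, we can fix $p>0$ so that the mean of $\pi_{\theta,p}$ has second coordinate in $[-3\rho/4,3\rho/4]$ for every $\theta\in I$.

Let $m_\theta(z)$ be the expected mean of the $k$ queried fast weights in a round started at $z$. This map is jointly continuous, commutes with the reflection when $\theta\in I$, and satisfies $\|m_\theta(z)-z\|\le\rho/4$. Hence

$$\int m_\theta\,d\pi_{\theta,p}\in I\qquad\text{for all }\theta\in I.\tag{14}$$

**Step 5. One long stage.** We claim that for every $\delta>0$ there are $\delta'>0$ and $T_0$ with the following property. If the anchor is within $\delta'$ of $I$ and $T\ge T_0$, then the averaged output is within $\delta$ of $I$ with probability at least $1-\delta$.

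Otherwise the claim fails along a sequence $\theta_j\to\theta\in I$ and $T_j\to\infty$. Realize these runs on one probability space. For each continuous $\varphi$, the average

$$\frac1{T_j}\sum_{t=1}^{T_j}\big(\varphi(x_t)-\Pi_{\theta_j,p}\varphi(x_{t-1})\big)$$

consists of bounded martingale differences and tends to $0$ in $L^2$. The same holds for the difference between the output and $\frac1{T_j}\sum_tm_{\theta_j}(x_{t-1})$.

Pass to a subsequence along which these limits hold almost surely for a countable dense set of $\varphi$. Every limit point of the empirical measures of the slow weights is then invariant for $\Pi_{\theta,p}$, so it equals $\pi_{\theta,p}$. The outputs therefore converge almost surely to the point in (14), a contradiction.

**Step 6. Proof of part (2).** Start from $\theta_0=0$. Set $\delta_Q=\min\{\rho,1/(4Q)\}$. Apply Step 5 backward to define $\delta_{q-1}=\min\{\delta_q,\delta'(\delta_q)\}$, and let $T$ exceed all $Q$ resulting values of $T_0$. With probability at least $3/4$, every $\theta_q$ with $q\le Q$ is within $\delta_q$ of $I$. Then $\theta_Q\in B(2\rho)$, so $\mathbb EF(\theta_Q)\ge3c_2/4$.

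It remains to obtain a finite sum. The law of $(\xi,\zeta)$ is a weak limit of uniform laws on finite, centrally symmetric multisets in its support. Each such multiset gives a decomposition (1) of the same $F$, with the same $L$ and $G$.

For fixed $T$, the value $F(\theta_Q)$ is a bounded continuous function of the $QkT$ samples. Its expectation therefore converges along this approximation, and some finite decomposition has $\varepsilon_{\rm opt}\ge c_2/2$. Taking $c\le c_2/2$ finishes the proof. ∎
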